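\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Iso}{\operatorname{Iso}}

\title{On the number of parameters of a strong objective estimate
in a compact Polish group, and Lagrange's theorem for measurable pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong objective estimate in the sense of Kintsurashvili, Kiria and
Pantsulaia (2015) cuts a compact group, up to Haar null sets, into congruent
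Borel pieces, one for each value of the parameter. We ask whether the number
$n\ge2$ of pieces must divide the order of the group. For pieces which are
translates of one another, we prove that it must in every abelian profinite
group. Without commutativity, we determine exactly what the primes dividing
the order imply about $n$: in a pro-$p$ group $n$ is a multiple of $p$, in a
profinite group of odd order $n\ne2$, and for each nonempty set of primes all
remaining values occur in a suitable group. For isometric pieces and the
usual ultrametric, $\{0,1\}^N$ can be divided exactly when $n$ is even, while
$\{0,\dots,d-1\}^N$ with $d\ge3$ can be divided for every $n$. Consequently,
$n$ different unfair coins admit a strong objective estimate for the
ultrametric if and only if $n$ is even. For the metric used by the above
authors they admit one if and only if $n$ is a power of two, which corrects
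Theorem 7.6 of their paper.
\end{abstract}

\section{Introduction}

Objective and strong objective consistent estimates in Polish groups were
defined in \cite{KKP} by means of Christensen's Haar null sets \cite{Chr}. An
estimate is objective if none of its fibres is negligible or co-negligible.
It is strong objective if, in addition, any two fibres are congruent up to a
negligible set. In a compact group such an estimate divides the group into
$n$ congruent sets of Haar measure $1/n$, where $n$ is the number of values
of the parameter.

Consider the experiment of \cite[Section 7]{KKP}. One of $n$ different unfair
coins is tossed infinitely often, and we want to tell from the sample in
$\{0,1\}^N$ which coin was used. If $n=2^k$, the first $k$ tosses give a
division into $n$ congruent pieces, and a modification on a null set turns it
into a strong objective estimate. For other $n$ no bounded number of tosses
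can define the pieces, because $n$ does not divide any $2^k$. This is the
counting argument behind Lagrange's theorem: if a finite group is the
disjoint union of $n$ translates of one set, then $n$ divides its order.

For arbitrary subsets of infinite groups the argument breaks down. By the
axiom of choice, a group with an element of infinite order is a disjoint
union of $n$ translates of one set for every $n$. The fibres of an estimate
lie between these two extremes, which leads to the question of this paper.

\begin{quote}
\emph{Does Lagrange's theorem hold for strong objective estimates? If not,
what does the order of a profinite group say about the number of congruent
measurable pieces into which the group can be divided?}
\end{quote}

Here $n$ is said to divide the order of a profinite group if it divides the
order of some finite continuous quotient. We show that Lagrange's theorem
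holds for translations of abelian groups. It fails for a pro-$2$ group having
an abelian subgroup of index two, which is the disjoint union of six
translates of a Borel set. In general, the set of primes dividing the order
imposes just two restrictions on the number $n\ge2$ of translates: a pro-$p$
group requires $p\mid n$, and a group of odd order requires $n\ne2$. For
instance, there is a group whose order involves only the primes $5$ and $7$
and which can be divided into $n$ translates for every $n\ge3$.

Division into congruent pieces has a long history for Euclidean spheres; see
\cite[Theorem 6.6]{TW}. Conley, Greb\'{\i}k and Pikhurko \cite{CGP} proved
that generic rotations do not divide a sphere measurably, by showing that the
sum of the rotations is invertible on each space of spherical harmonics. Our
obstruction for pro-$p$ groups follows their scheme, with reduction modulo
$p$ in place of genericity. Fan, Fan, Liao and Shi \cite{FFLS} proved that
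tiles of $\mathbb{Q}_p$ are compact open up to null sets, which gives
Lagrange's theorem for the $p$-adic integers. For general abelian actions,
Greb\'{\i}k, Greenfeld, Rozho\v{n} and Tao \cite{GGRT} proved a dilation
lemma and a structure theorem. They use the Frobenius congruence, in the
manner of Tijdeman \cite{Tij}, at primes not dividing $n$; we use it at
primes dividing $n$. The idea that one tile in a non-abelian group can
imitate several tiles in an abelian group appears in \cite{GT} and
\cite[Section 4.1]{GGRT}. We do not know of earlier work which determines the
possible numbers of pieces for the groups and spaces treated here.

The paper is organized as follows. Section 2 contains the definitions and
reduces the existence of a strong objective estimate to a division problem.
Section 3 proves Lagrange's theorem for compact abelian groups. Section 4
treats pro-$p$ groups. In Section 5 we construct divisions by means of a
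random walk and settle the case of two or more primes. Section 6 applies
these results to products of finite groups and to coin tossing.

\section{Auxiliary notions and facts on compact groups and estimates}

We write $N=\{1,2,\dots\}$, $\Z/d$ for the cyclic group of order $d$, and
$\Z_p$ for the $p$-adic integers. All compact groups are assumed metrizable,
and isometries are surjective. For a set $\pi$ of primes, a pro-$\pi$ group
is an inverse limit of finite groups whose orders have all their prime
factors in $\pi$.

If a compact group $\Gamma$ acts continuously and transitively on a compact
metrizable space $X$, then $X$ has a unique $\Gamma$-invariant Borel
probability measure. It is the image of the Haar measure of $\Gamma$ under
any orbit map, and we denote it by $\lambda$.

Let $G$ be a compact group with a compatible invariant metric $\rho$. The
isometry group $\Iso(G,\rho)$ is compact and contains the translations. Its
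invariant measure on $G$ is therefore the Haar measure. The shy subsets of
$G$ are the $\lambda$-null sets, so Definitions 6.8--6.10 of \cite{KKP} take
the following form.

\begin{defn}
Let $(\mu_\theta)_{\theta\in\Theta}$ be Borel probability measures on $G$. A
map $T:G\to\Theta$ with Borel fibres is a \emph{strong objective consistent
estimate} if
\begin{enumerate}
\item[(i)] $\mu_\theta(T^{-1}(\theta))=1$ for each $\theta$;
\item[(ii)] $0<\lambda(T^{-1}(\theta))<1$ for each $\theta$, that is, the
fibres are Haar ambivalent;
\item[(iii)] for all $\theta,\theta'$ there is $g\in\Iso(G,\rho)$ with
$\lambda\bigl(gT^{-1}(\theta)\,\triangle\,T^{-1}(\theta')\bigr)=0$.
\end{enumerate}
\end{defn}

\begin{defn}
For a transitive action as above, let $D(X,\Gamma)$ be the set of integers
$n\ge2$ for which there are a Borel set $A\subseteq X$ and
$g_1,\dots,g_n\in\Gamma$ such that
\begin{equation}\label{eq:div}
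\sum_{i=1}^n\one_{g_iA}=1\qquad\lambda\text{-almost everywhere.}
\end{equation}
We write $D(G)$ when $G$ acts on itself by left translations, and
$D(G,\rho)$ when $\Iso(G,\rho)$ acts on $G$.
\end{defn}

Clearly $D(G)\subseteq D(G,\rho)$ for every invariant metric $\rho$.

\begin{lem}\label{lem:pull}
We have $D(X,\Gamma)\subseteq D(\Gamma)$. In particular,
$D(H)\subseteq D(G)$ whenever $H$ is a continuous quotient of $G$.
\end{lem}

\begin{proof}
Take the preimage of $A$ under an orbit map $\Gamma\to X$. This map is
equivariant and measure preserving.
\end{proof}

\begin{lem}\label{lem:stat}
Let $\Theta$ have at least two elements. If
$(\mu_\theta)_{\theta\in\Theta}$ has a strong objective consistent estimate,
then $\Theta$ is finite and $|\Theta|\in D(G,\rho)$. The converse holds if
the measures $\mu_\theta$ are orthogonal to each other and to $\lambda$.
\end{lem}

\begin{proof}
The fibres of the estimate are disjoint and have the same positive Haar
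measure, so there are finitely many. Any one of them serves as $A$ in
\eqref{eq:div}.

Conversely, index the isometries in \eqref{eq:div} by $\Theta$, and choose a
Borel partition $(B_\theta)$ of $G$ with
$\lambda(B_\theta\triangle g_\theta A)=0$. By orthogonality there are
disjoint $\lambda$-null Borel sets $S_\theta$ with
$\mu_\theta(S_\theta)=1$. Let $S$ be their union. The map with fibres
$(B_\theta\setminus S)\cup S_\theta$ satisfies (i)--(iii).
\end{proof}

For a sequence $\mathbf d=(d_k)_{k\in N}$ of integers $d_k\ge2$, put
$X_{\mathbf d}=\prod_k\Z/d_k$. We write $X_d$ if $d_k=d$ for all $k$. For
$x\ne y$ let $k(x,y)$ be the first index at which $x$ and $y$ differ. The
\emph{usual ultrametric} is $\rho_*(x,y)=2^{-k(x,y)}$. Its isometries are
exactly the maps
\begin{equation}\label{eq:tree}
(gx)_k=\sigma_{x_1\dots x_{k-1}}(x_k)\qquad(k\in N),
\end{equation}
where to each finite word $w$ is attached a permutation $\sigma_w$ of the
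possible next letters. Such a map also acts on finite words.

Let $Q$ be a transitive permutation group on a finite set $\Omega$. We denote
by $W(Q)$ the group of maps \eqref{eq:tree} of $\Omega^N$ with all
$\sigma_w\in Q$. It is the inverse limit of the iterated wreath products of
$Q$, whose orders are powers of $|Q|$. It acts transitively on $\Omega^N$,
and $\lambda$ is the uniform product measure. In particular,
$\Iso(X_d,\rho_*)=W(S_d)$.

\section{Lagrange's theorem in a compact abelian group}

\begin{thm}\label{thm:ab}
Let $G$ be a compact abelian group and let $n\ge2$. If $G$ is profinite, then
$n\in D(G)$ if and only if $G$ has an open subgroup of index $n$. If $G$ is
not profinite, then $n\in D(G)$.
\end{thm}

\begin{proof}
If $G$ is not profinite, some character maps it onto the circle. The circle
is a union of $n$ equal arcs, so Lemma \ref{lem:pull} applies. If $G$ has an
open subgroup of index $n$, its cosets give \eqref{eq:div}.

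Now let $G$ be profinite and assume \eqref{eq:div}. The group $G$ is the
product of its Sylow subgroups. Fix a prime $p$ dividing $n$, and let $v_p$
denote the $p$-adic valuation. It suffices to show that the Sylow
$p$-subgroup $P$ has an open subgroup of index $p^{v_p(n)}$. This is clear if
$P$ is infinite. So let $P$ be finite; we must prove that
$v_p(n)\le v_p(|P|)$.

Write $G=P\times H$ and put
\[
\varphi(x)=\#\{z\in P:(z,x)\in A\}\qquad(x\in H).
\]
This function is integer valued and has mean $|P|/n$. For an element
$u=\sum_hu_h[h]$ of the group ring $\Z[H]$ (a finite sum), put
\[
(u\varphi)(x)=\sum_hu_h\varphi(x-h),\qquad \varepsilon(u)=\sum_hu_h .
\]
Let $I$ be the set of those $u$ for which $u\varphi$ is almost everywhere
constant. The constant is an integer and equals the mean of $u\varphi$. Hence
\begin{equation}\label{eq:int}
\varepsilon(u)\,|P|/n\in\Z\qquad(u\in I).
\end{equation}
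Let $h_i$ be the $H$-component of $g_i$. Summing \eqref{eq:div} over $P$
shows that $\sum_i[h_i]\in I$. Thus $I$ contains an element with
$\varepsilon(u)=n$.

Put $u^{(p)}=\sum_hu_h[ph]$. Since $\Z[H]$ is commutative,
$u^p\equiv u^{(p)}\pmod p$, and so
\[
\delta u=\frac{u^p-u^{(p)}}{p}
\]
belongs to $\Z[H]$. (Up to sign, this is a $p$-derivation in the sense of
Joyal \cite{Joy}.) We claim that $\delta I\subseteq I$.

For a character $\chi$ of $H$ let
$\hat u(\chi)=\sum_hu_h\overline{\chi(h)}$. Comparing Fourier coefficients,
we see that $u\in I$ if and only if $\hat u(\chi)=0$ for every $\chi\ne1$
with $\hat\varphi(\chi)\ne0$. The values of $\chi$ are $m$-th roots of unity
for some $m$ prime to $p$. Raising these roots to the power $p$ defines an
automorphism of the $m$-th cyclotomic field, and it sends $\hat u(\chi)$ to
$\widehat{u^{(p)}}(\chi)$. Therefore $\hat u(\chi)=0$ implies
$\widehat{\delta u}(\chi)=0$, which proves the claim.

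Finally, $\varepsilon(\delta u)=\varepsilon(u)(\varepsilon(u)^{p-1}-1)/p$. If
$\varepsilon(u)$ is a nonzero multiple of $p$, then passing to $\delta u$
lowers its valuation by exactly one. After $v_p(n)$ steps we reach $u\in I$
with $p\nmid\varepsilon(u)$. For this $u$, \eqref{eq:int} gives
$v_p(n)\le v_p(|P|)$.
\end{proof}

\section{On divisions of pro-$p$ groups}

\begin{thm}\label{thm:prop}
If $G$ is a pro-$p$ group, then every $n\in D(G)$ is divisible by $p$.
\end{thm}

\begin{proof}
Assume \eqref{eq:div} with $p\nmid n$. Let $U$ be an open normal subgroup,
and put $f(xU)=\lambda(A\cap xU)/\lambda(U)$. Averaging \eqref{eq:div} over
the cosets of $U$ gives $Mf=1$, where $M$ is the sum of the permutation
matrices of $g_1,\dots,g_n$ on $G/U$.

Every finite-dimensional representation of a finite $p$-group over $\F_p$ is
unitriangular in a suitable basis. Hence
$\det M\equiv n^{|G/U|}\not\equiv0\pmod p$. So $M$ is invertible over the
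reals, and $f$ is the constant $1/n$.

Since $U$ was arbitrary, $\lambda(A\cap C)=\lambda(C)/n$ for every clopen set
$C$, and then for every Borel set $C$. Taking $C=A$ contradicts $n\ge2$.
\end{proof}

Lagrange's theorem would require $n$ to be a power of $p$. To show that every
multiple of $p$ is possible, we first tile the $p$-adic plane by horizontal
and vertical bars of length $m$. The construction is hierarchical, in the
spirit of Golomb's tiling of a $2^k\times2^k$ board with one cell removed
\cite{Gol}. The case $m=2$ is also covered by the Borel perfect matchings of
Gao, Jackson, Krohne and Seward \cite{GJKS}.

\begin{lem}\label{lem:bars}
For every prime $p$ and every $m\in N$ there are Borel sets
$B_0,B_1\subseteq\Z_p^2$ such that the $2m$ sets
\[
B_0+(i,0),\qquad B_1+(0,i)\qquad(0\le i<m)
\]
form a partition of $\Z_p^2$.
\end{lem}

\begin{proof}
\textbf{Step 1.} Suppose that $p\nmid m$. Choose a power $b>1$ of $p$ with
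$b\equiv1\pmod m$. For $x\ne0$ let $v(x)$ be the largest $j$ with
$x\in b^j\Z_p$. Let $[x]_j\in\{0,\dots,b^j-1\}$ be the residue of $x$ modulo
$b^j$. Since $m$ divides $b^j-1$, the set $\{1,\dots,b^j-1\}$ splits into
intervals of length $m$. Let $R_j$ be the set of their left endpoints; thus
$R_0=\emptyset$.

The set $Y=(\Z_p\setminus\Z)^2$ is invariant under $\Z^2$. Put
\[
C_0=\{(x,y)\in Y:[x]_{v(y)+1}\in R_{v(y)+1}\},\qquad
C_1=\{(x,y)\in Y:[y]_{v(x)}\in R_{v(x)}\}.
\]
A horizontal shift does not change $v(y)$. Hence the sets $C_0+(i,0)$,
$0\le i<m$, partition
\[
\{(x,y)\in Y:[x]_{v(y)+1}\ne0\}=\{(x,y)\in Y:v(x)\le v(y)\}.
\]
In the same way the sets $C_1+(0,i)$ partition
$\{(x,y)\in Y:v(y)<v(x)\}$. The complement of $Y$ is the disjoint union of
$\Z\times\Z_p$ and $(\Z_p\setminus\Z)\times\Z$. So we may take
\[
B_0=C_0\cup(m\Z\times\Z_p),\qquad
B_1=C_1\cup\bigl((\Z_p\setminus\Z)\times m\Z\bigr).
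\]

\textbf{Step 2.} In general write $m=cm'$, where $c$ is a power of $p$ and
$p\nmid m'$. Let $B_0',B_1'$ be the sets obtained for $m'$. The blocks
$(cx,cy)+\{0,\dots,c-1\}^2$, where $(x,y)\in\Z_p^2$, partition $\Z_p^2$. A
row or column of $m'$ consecutive blocks consists of $c$ parallel bars of
length $m$. Hence the sets
\begin{align*}
B_0&=\{(cx,\,cy+r):(x,y)\in B_0',\ 0\le r<c\},\\
B_1&=\{(cx+r,\,cy):(x,y)\in B_1',\ 0\le r<c\}
\end{align*}
have the required property.
\end{proof}

Let $e_j$ $(j\in\Z/p)$ be the standard basis of $\Z_p^{\,p}$, and let $\tau$
be the cyclic shift $\tau e_j=e_{j+1}$. The wreath product
$G_p=\Z_p\wr(\Z/p)$ is the set $\Z_p^{\,p}\times\Z/p$ with the multiplication
\[
(z,s)(z',s')=(z+\tau^sz',\,s+s').
\]
It is a pro-$p$ group with an abelian subgroup of index $p$.

\begin{thm}\label{thm:wreath}
For every $m\in N$ the group $G_p$ is the disjoint union of $pm$ left
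translates of one Borel set, with no exceptional null set. Consequently,
$D(G_p)=\{p,2p,3p,\dots\}$.
\end{thm}

\begin{proof}
With $B_0,B_1$ from Lemma \ref{lem:bars}, put
\[
A=\{(z,s):s\in\{0,1\},\ (z_0,z_1)\in B_s\},\qquad
g_{i,l}=(ie_0,l)\quad(0\le i<m,\ l\in\Z/p).
\]
Then $(z,s)g_{i,l}=(z+ie_s,\,s+l)$. Let $(w,t)\in G_p$. By the lemma there is
exactly one pair $(s,i)\in\{0,1\}\times\{0,\dots,m-1\}$ such that
$(w-ie_s,s)\in A$, and then $l=t-s$ is determined. So the $pm$ sets
$Ag_{i,l}$ partition $G_p$. Taking inverses, we get the partition into the
left translates $g_{i,l}^{-1}A^{-1}$. The last assertion follows from Theorem
\ref{thm:prop}.
\end{proof}

\begin{ex}
Take $p=2$, $m=3$ and $b=4$. The set where $v(y)<v(x)$ has measure $1/5$, so
$\lambda(B_0)=4/15$ and $\lambda(B_1)=1/15$. The set $A$ has measure
$\frac12(\frac4{15}+\frac1{15})=\frac16$, and six of its right translates
partition the pro-$2$ group $G_2$.
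\end{ex}

Theorems \ref{thm:ab} and \ref{thm:wreath} suggest the following question,
which we do not answer.

\begin{prob}
Let $G$ be a nilpotent pro-$p$ group. Is every $n\in D(G)$ a power of $p$?
\end{prob}

\section{A random walk construction and groups involving two primes}

The constant function $1/n$ is a fractional solution of \eqref{eq:div}. We
shall round it to an indicator function by a random walk which respects the
equations. Rounding of this kind is familiar from discrepancy theory
\cite{LM}. Here the equations are not given in advance, since the elements
$g_i$ are built along with the walk.

\begin{defn}
A transitive permutation group $Q$ on a finite set $\Omega$ is
\emph{triangular} if it has an orbit $E$ on ordered pairs of distinct points
which contains
\begin{enumerate}
\item[(i)] a cyclic triangle $(a,b),(b,c),(c,a)$, and
\item[(ii)] a transitive triangle $(a',b'),(b',c'),(a',c')$.
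\end{enumerate}
The elements of $E$ are called \emph{arcs}. For an arc $e=(a,b)$ we define
the function $u_e=\one_{\{b\}}-\one_{\{a\}}$ on $\Omega$.
\end{defn}

The symmetric group $S_3$ on three points is triangular.

\begin{lem}\label{lem:arcs}
Let $Q$ be triangular, let $r\ge3$, and let $s_1,\dots,s_r\in\{-1,1\}$. Then
there are arcs $e_1,\dots,e_r$ with $\sum_is_iu_{e_i}=0$. If $s_1=s_2$, they
can be chosen so that $e_1=(a,b)$ and $e_2=(b,c)$ with $a,b,c$ distinct.
\end{lem}

\begin{proof}
Two of the signs agree, so after reordering we may assume that $s_1=s_2$. For
$r=3$ use the cyclic triangle if $s_3=s_1$, and the transitive triangle
otherwise.

For $r>3$, induction gives arcs $e,e_3,\dots,e_r$ for the signs
$s_1,s_3,\dots,s_r$. Write $e=(a,c)$. Since $E$ is a single orbit and
contains a transitive triangle, there is $b$ such that $e_1=(a,b)$ and
$e_2=(b,c)$ are arcs. It remains to note that $u_e=u_{e_1}+u_{e_2}$.
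\end{proof}

\begin{thm}\label{thm:walk}
If $Q$ is triangular on $\Omega$, then $D(\Omega^N,W(Q))$ contains every
$n\ge3$. The set $A$ in \eqref{eq:div} can be chosen open.
\end{thm}

\begin{proof}
\textbf{Step 1. The set $A$.} Fix an arc $e_*$. To each finite word $y$ over
$\Omega$ we assign a value $f(y)\in\{0,\dots,2n\}$ and a sign $s(y)=\pm1$.
The word is called \emph{active} if $0<f(y)<2n$. The empty word has value $2$
and sign $1$. For $\omega\in\Omega$ put
\[
f(y\omega)=
\begin{cases}
f(y)+s(y)u_{e_*}(\omega)&\text{if $y$ is active},\\
f(y)&\text{otherwise},
\end{cases}
\qquad
s(y\omega)=
\begin{cases}
1&\text{if }f(y\omega)<n,\\
s(y)&\text{if }f(y\omega)=n,\\
-1&\text{if }f(y\omega)>n.
\end{cases}
\]
Let $y\in\Omega^N$ be distributed according to $\lambda$. While
$y_1\dots y_k$ is active, the next letter lowers the value by one with
conditional probability $1/|\Omega|$. So from any active word the walk stops
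within $2n$ steps with probability at least $|\Omega|^{-2n}$. Therefore
$f(y_1\dots y_k)$ is almost surely eventually equal to $0$ or to $2n$. Let
$A$ be the open set of those $y$ for which it reaches $2n$.

\textbf{Step 2. The maps $g_i$.} We define $g_1,\dots,g_n\in W(Q)$ on words
of increasing length so that the following holds for every word $x$, where
$J(x)=\{i:g_ix\text{ is active}\}$:
\begin{enumerate}
\item[(a)] $\sum_{i=1}^nf(g_ix)=2n$;
\item[(b)] if $J(x)$ consists of exactly two indices $i,j$, then
$s(g_ix)=-s(g_jx)$.
\end{enumerate}
Both conditions hold for the empty word, because $n\ge3$.

Suppose that they hold for $x$, and write $J=J(x)$. By (a), $|J|\ne1$, and if
$J\ne\emptyset$ then $f(g_ix)=0$ for all $i\notin J$. We choose arcs $e_i$
$(i\in J)$ with
\begin{equation}\label{eq:bal}
\sum_{i\in J}s(g_ix)\,u_{e_i}=0 .
\end{equation}
If $|J|=2$, then by (b) both arcs may be taken equal to $e_*$. If $|J|\ge3$,
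list $J$ as $i_1,i_2,\dots$ in order of nondecreasing value $f(g_ix)$. These
values are positive and add up to $2n$, so
\begin{equation}\label{eq:small}
0<f(g_{i_1}x)\le f(g_{i_2}x)<n .
\end{equation}
The signs at $i_1$ and $i_2$ are therefore both $1$. By Lemma \ref{lem:arcs}
we can satisfy \eqref{eq:bal} with $e_{i_1}=(a,b)$ and $e_{i_2}=(b,c)$, where
$a,b,c$ are distinct.

For $i\in J$ choose $\sigma_i\in Q$ carrying $e_i$ to $e_*$, so that
$u_{e_*}\circ\sigma_i=u_{e_i}$. For $i\notin J$ let $\sigma_i$ be the
identity. Define $g_i(x\omega)=(g_ix)\,\sigma_i(\omega)$. Then
\[
f(g_i(x\omega))=f(g_ix)+s(g_ix)\,u_{e_i}(\omega)\qquad(i\in J),
\]
and the other values do not change. By \eqref{eq:bal}, condition (a) holds
for every word $x\omega$.

\textbf{Step 3. Condition (b) persists.} Let $J(x\omega)=\{i,j\}$ with
$i\ne j$. Then $i,j\in J$, and the two new values add up to $2n$. If they
differ from $n$, they lie on opposite sides of $n$ and the signs are
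opposite. Suppose that both equal $n$. Then the signs are those of $g_ix$ and
$g_jx$, which are opposite if $|J|=2$.

We show that $|J|\ge3$ is impossible in this situation. All the new values
are $0$ or $n$. If $|J|\ge3$, some index of $J$ has new value $0$, and hence
old value $1$. By minimality $f(g_{i_1}x)=1$. The new value at $i_1$ is at
most $2<n$, so it is $0$, which forces $\omega=a$. But
$u_{e_{i_2}}(a)=0$, so the value at $i_2$ has not changed. By
\eqref{eq:small} it is neither $0$ nor $n$, a contradiction. This completes
the induction.

\textbf{Step 4. Conclusion.} The maps $g_i$ preserve $\lambda$. By Step 1,
for almost every $x\in\Omega^N$ the walks along all the sequences
$g_1x,\dots,g_nx$ stop. By (a), exactly one of them stops at $2n$. Thus
$\sum_i\one_{g_i^{-1}A}=1$ almost everywhere.
\end{proof}

The order of a triangular group need not be divisible by $2$ or by $3$. In
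fact any two primes suffice.

\begin{lem}\label{lem:pq}
For any two distinct primes $p$ and $q$ there is a triangular permutation
group whose order has no prime factors other than $p$ and $q$.
\end{lem}

\begin{proof}
Let $\zeta$ be a primitive $p$-th root of unity in an algebraic closure of
$\F_q$. Put $K=\F_q[\zeta]$ and $C=\{1,\zeta,\dots,\zeta^{p-1}\}$.

\textbf{Step 1.} Fix $\eta\in\{1,-1\}$. We find a finite $p$-group $P_\eta$
acting linearly on a finite-dimensional $K$-space $V_\eta$, and a vector
$\phi_\eta\ne0$ whose orbit contains a solution of
\begin{equation}\label{eq:eta}
w_1+w_2=\eta w_3 .
\end{equation}
For $\alpha\in C$ put
\[
M_\alpha=\begin{pmatrix}\eta\alpha&\eta\\1&0\end{pmatrix}\in GL_2(K).
\]
Let $L$ be the order of $M=M_1$, and let $\Sigma_j$ be the set of products of
exactly $j$ matrices of the form $M_\alpha$. Since $\Sigma_L$ contains the
identity, the sets $\Sigma_L\subseteq\Sigma_{2L}\subseteq\cdots$ stabilize at
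some $\Sigma=\Sigma_{jL}$. This finite set is closed under multiplication, so
it is a group. For each $\alpha\in C$ it contains
\[
M_\alpha M^{L-1}=\begin{pmatrix}1&\eta(\alpha-1)\\0&1\end{pmatrix}
\qquad\text{and}\qquad
M^{L-1}M_\alpha=\begin{pmatrix}1&0\\ \alpha-1&1\end{pmatrix}.
\]
The additive group generated by the elements $\alpha-1$ contains all
$(\zeta-1)\zeta^i$, so it is the whole of $K$. Thus $\Sigma$ contains all
upper and lower unitriangular matrices, and hence contains $SL_2(K)$.

Let $\ell\ge jL$ be a power of $p$. Then
$\Sigma_\ell\supseteq SL_2(K)\,M^{\ell-jL}$. Since $SL_2(K)$ is transitive on
nonzero vectors, some product $M_{\alpha_{\ell-1}}\cdots M_{\alpha_0}$ fixes
the column vector $(1,0)^{\mathsf T}$. Extend $(\alpha_t)$ periodically, and
define
\[
\phi(0)=0,\qquad\phi(1)=1,\qquad
\phi(t+2)=\eta\bigl(\alpha_t\phi(t+1)+\phi(t)\bigr).
\]
The matrix $M_{\alpha_t}$ maps $(\phi(t+1),\phi(t))^{\mathsf T}$ to
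$(\phi(t+2),\phi(t+1))^{\mathsf T}$. Hence $\phi$ has period $\ell$, and it
defines a nonzero vector $\phi_\eta$ of $V_\eta=K^{\Z/\ell}$.

Let $P_\eta$ be generated by the cyclic shift and the multiplications by
$C$-valued functions. Its order is $p^\ell\ell$, a power of $p$. The three
functions $\phi(t)$, $\alpha_t\phi(t+1)$ and $\phi(t+2)$ lie in the orbit of
$\phi_\eta$ and satisfy \eqref{eq:eta}.

\textbf{Step 2.} The $p$-group $P=P_1\times P_{-1}$ acts on
$\Omega=V_1\otimes_KV_{-1}$. The orbit $S$ of the nonzero vector
$\phi_1\otimes\phi_{-1}$ contains solutions of \eqref{eq:eta} for both signs:
vary one factor and keep the other fixed.

Let $Q$ be the group of maps $x\mapsto hx+z$ of $\Omega$, where $h\in P$ and
$z\in\Omega$. It is transitive, and its order involves only $p$ and $q$. The
set $E=\{(x,x+w):x\in\Omega,\ w\in S\}$ is a single $Q$-orbit of pairs of
distinct points. The points $0$, $w_1$, $w_1+w_2$ span a transitive triangle
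when $\eta=1$ and a cyclic triangle when $\eta=-1$.
\end{proof}

We can now say exactly what the primes dividing the order of a profinite
group imply about its divisions.

\begin{thm}\label{thm:main}
Let $\pi$ be a nonempty set of primes, and put
\[
D_\pi=
\begin{cases}
\{p,2p,3p,\dots\}&\text{if }\pi=\{p\},\\
\{3,4,5,\dots\}&\text{if }|\pi|\ge2\text{ and }2\notin\pi,\\
\{2,3,4,\dots\}&\text{if }|\pi|\ge2\text{ and }2\in\pi.
\end{cases}
\]
Then $D(G)\subseteq D_\pi$ for every pro-$\pi$ group $G$. Equality holds for
some infinite profinite group whose order is divisible by exactly the primes
in $\pi$.
\end{thm}

\begin{proof}
The case $\pi=\{p\}$ is given by Theorems \ref{thm:prop} and
\ref{thm:wreath}.

Suppose that $2\notin\pi$ and $2\in D(G)$. Then
$\one_A+\one_{gA}=1$ almost everywhere for some $A$ and $g$. The elements
$h$ with $\lambda(hA\triangle A)=0$ form a subgroup, which is closed because
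translation is continuous in $L^1$. It contains $g^2$ but not $g$. On the
other hand, $g$ has odd order in every finite continuous quotient, so it lies
in the closed subgroup generated by $g^2$. This contradiction proves the
inclusion.

Now let $\pi$ contain distinct primes $p,q$. Take $Q$ from Lemma
\ref{lem:pq} and put
\[
G=W(Q)\times\prod_{r\in\pi}\Z/r .
\]
By Theorem \ref{thm:walk} and Lemma \ref{lem:pull}, $D(G)$ contains every
$n\ge3$. If $2\in\pi$, then $G$ has the quotient $\Z/2$, so $2\in D(G)$ as
well.
\end{proof}

\begin{rem}
Let $G$ be a group with $D(G)=D_\pi$, and let $n\in D_\pi$. By Lemma
\ref{lem:stat}, any $n$ Borel probability measures on $G$ which are
orthogonal to each other and to $\lambda$ have a strong objective consistent
estimate, whichever invariant metric is used. If $n$ does not divide the
order of $G$, the tile cannot be clopen up to a null set, since
\eqref{eq:div} would then hold in a finite quotient.
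\end{rem}

\section{On strong objective estimates for dice and coins}

We turn to pieces which are congruent under arbitrary isometries.

\begin{lem}\label{lem:transfer}
Let $d\ge2$, and suppose that $d_k\ge d$ for infinitely many $k$. Then
$D(X_d,\rho_*)\subseteq D(X_{\mathbf d},\rho_*)$.
\end{lem}

\begin{proof}
In each $\Z/d_k$ choose $\lfloor d_k/d\rfloor$ disjoint blocks of $d$
letters, and label the letters of each block bijectively by $\Z/d$. If
$d_k\ge d$, at least half of the letters are labelled. By the Borel--Cantelli
lemma, almost every $x\in X_{\mathbf d}$ has infinitely many labelled
coordinates. Their labels, read in order, form a point $\psi(x)\in X_d$.
Given the positions of the labelled coordinates, the labels are independent
and uniform. So $\psi$ is measure preserving.

Let $g$ be an isometry of $X_d$. Define $\tilde gx$ by applying $g$ to the
finite or infinite word of labels of $x$, keeping each labelled letter in its
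block and each unlabelled letter fixed. The map $\tilde g$ has the form
\eqref{eq:tree}, it preserves the domain of $\psi$, and
$\psi\tilde g=g\psi$. Hence \eqref{eq:div} for $A$ and $(g_i)$ implies
\eqref{eq:div} for $\psi^{-1}(A)$ and $(\tilde g_i)$.
\end{proof}

\begin{thm}\label{thm:trees}
Let $\mathbf d$ be a sequence of integers $d_k\ge2$.
\begin{enumerate}
\item[(i)] The set $D(X_2,\rho_*)$ consists exactly of the positive even
integers. For every such $n$, the space $X_2$ is the disjoint union of $n$
congruent Borel sets.
\item[(ii)] The set $D(X_{\mathbf d},\rho_*)$ contains all positive even
integers.
\item[(iii)] If $d_k\ge3$ for infinitely many $k$, then
$D(X_{\mathbf d},\rho_*)$ contains every $n\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The group $\Iso(X_2,\rho_*)=W(S_2)$ is a pro-$2$ group. Lemma
\ref{lem:pull} and Theorem \ref{thm:prop} therefore exclude odd $n$.

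The infinite pro-$2$ group $G_2$ has open subgroups
$G_2=U_0\supset U_1\supset\cdots$ with trivial intersection, each of index
two in the preceding one. In every left coset of $U_{k-1}$, label the two
left cosets of $U_k$ by $0$ and $1$. This identifies $G_2$ homeomorphically
with $X_2$. Two points $x,y$ share their first $k$ labels if and only if
$x^{-1}y\in U_k$, so left translations become isometries. Theorem
\ref{thm:wreath} now gives the required partitions.

(ii) Apply (i) and Lemma \ref{lem:transfer} with $d=2$.

(iii) Theorem \ref{thm:walk} with $Q=S_3$ shows that $D(X_3,\rho_*)$ contains
every $n\ge3$. Apply Lemma \ref{lem:transfer} with $d=3$, and use (ii) for
$n=2$.
\end{proof}

Finally, let $G=\{0,1\}^N$ with addition modulo $2$. For $\theta\in(0,1)$ let
$\mu_\theta$ be the law of independent tosses of a coin which shows $1$ with
probability $\theta$. Thus $\lambda=\mu_{1/2}$. We compare three invariant
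metrics on $G$, given for $x\ne y$ by
\[
\rho_1(x,y)=\sum_{k\in N}2^{-k}|x_k-y_k|,\qquad
\rho_2(x,y)=2^{-k(x,y)},\qquad
\rho_3(x,y)=2^{-\lceil k(x,y)/2\rceil}.
\]
The first is a constant multiple of the metric of \cite[Section 7]{KKP}. The
second is the usual ultrametric. The third is the usual ultrametric for
tosses read in pairs.

\begin{thm}\label{thm:coin}
Let $\Theta\subseteq(0,1)$ have at least two elements. The statistical
structure $\{(G,\mathcal B(G),\mu_\theta):\theta\in\Theta\}$ has a strong
objective consistent estimate with respect to $\rho_j$ if and only if
$\Theta$ is finite, $1/2\notin\Theta$, and $|\Theta|$ is
\begin{enumerate}
\item[(i)] a power of two, when $j=1$;
\item[(ii)] even, when $j=2$;
\item[(iii)] arbitrary, when $j=3$.
\end{enumerate}
\end{thm}

\begin{proof}
If $1/2\in\Theta$, the fibre of a consistent estimate over $1/2$ has full
Haar measure, so the estimate is not objective. If $1/2\notin\Theta$, the
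strong law of large numbers shows that the measures $\mu_\theta$ are
orthogonal to each other and to $\lambda$. By Lemma \ref{lem:stat} it remains
to compute $D(G,\rho_j)$.

The number $\rho_1(0,x)$ has binary digits $x_1,x_2,\dots$, so it determines
$x$ unless $x$ is eventually constant. A $\rho_1$-isometry fixing $0$
therefore fixes a dense set and is the identity. Hence all
$\rho_1$-isometries are translations, and $D(G,\rho_1)=D(G)$. By Theorem
\ref{thm:ab} this set is $\{2,4,8,\dots\}$.

The spaces $(G,\rho_2)$ and $(G,\rho_3)$ are isometric to $(X_2,\rho_*)$ and
$(X_4,\rho_*)$, respectively. So (ii) and (iii) follow from Theorem
\ref{thm:trees}.
\end{proof}

\begin{rem}
Remark 7.4 and Theorem 7.6 of \cite{KKP} assert that every finite number of
pieces is possible for the metric $\rho_1$. The argument there transfers a
division of $[0,1]$ to $G$ by binary expansion. This preserves measure but
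not congruence, and by Theorem \ref{thm:coin}(i) the assertion fails already
for three coins. It becomes true if $\rho_1$ is replaced by $\rho_3$.
\end{rem}

Theorem \ref{thm:trees} settles $X_d$ for every $d\ge2$. For general products
it leaves one case undecided.

\begin{prob}
Suppose that the set of $k$ with $d_k\ge3$ is finite and nonempty. Which odd
integers belong to $D(X_{\mathbf d},\rho_*)$?
\end{prob}

\end{document}
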